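\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[small,compact]{titlesec}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Raise}{\textsc{Raise}}

\begin{document}

\title{Sum-Based Hierarchical Smoothing Under $\ell_1$-Norm in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Sum-Based Hierarchical Smoothing} problem, each vertex of a rooted tree carries a non-negative target value. The targets are to be changed as little as possible so that every vertex has a value at least as large as the total of its children. Benabbas, Lee, Oren and Ye solved the $\ell_1$ version in $O(n^2)$ time, and an algorithm of Booth and Tarjan for series-parallel networks yields $O(n\log n)$.

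We give a deterministic algorithm that finds an exact solution in $O(n)$ worst-case time, for every rooted tree and all non-negative real targets. This is optimal. The algorithm only adds, subtracts and compares targets, and its output is integral when they are. It solves the dual linear program by scaling, inserting the branches of the tree from the longest to the shortest. The same bound holds for positive integer weights of bounded average, and for the variant with a bounded root value that arises in tumor phylogenetics.
\end{abstract}

\section{Introduction}
Estimates attached to a taxonomy are often produced one category at a time, and then they need not agree with each other. A retailer, for example, may predict the demand for \emph{headphones}, for \emph{speakers}, and for their parent category \emph{audio equipment} with three separate models. Since the parent includes both children, its figure ought to be at least the sum of theirs. When the predictions violate this requirement, one can repair them afterwards by passing to the nearest consistent vector. The repair has to be repeated for every new set of predictions, so its running time matters.

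Benabbas, Lee, Oren and Ye~\cite{bloy} formalized this step as the \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP). In its main case, the input is a rooted tree on $n$ vertices with a target $a_v\ge0$ at each vertex. The task is to minimize $\sum_v|x_v-a_v|$ over non-negative vectors $\mathbf x$ in which each $x_v$ is at least the sum of the values at the children of $v$. Their main result is an $O(n^2)$ time algorithm. As we explain in Section~\ref{sec:previous}, a theorem of Booth and Tarjan~\cite{bt} implies an $O(n\log n)$ bound, which is the best we know of in the literature for general trees.

\paragraph{Contributions:} We solve SBHSP on trees under the $\ell_1$-norm in deterministic $O(n)$ time (Theorem~\ref{thm:main}). No assumption is made on the depth of the tree, on its degrees, or on the magnitude of the targets. As the output has $n$ entries, this determines the complexity of the problem up to a constant factor. For positive integer weights $w_v$ in the objective we obtain $O(\sum_v w_v)$ time. For arbitrary weights we do not improve on $O(n\log n)$.

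The algorithm works with the dual program, whose solutions are integer labels that change by at most one along each edge. Attaching any number of subtrees of height at most $s$ changes each optimal label by at most $s$. We therefore insert the branches in order of decreasing length, and while inserting those of length about $s$ we maintain the labels only up to an error of $O(s)$. The main work is to carry out such a phase in amortized $O(s)$ time per branch of length at least $s$, however long the branch is, and without sorting any targets. A branch with $m$ vertices is then charged $O(m+m/2+m/4+\cdots)=O(m)$ in total.

\paragraph{Organization:} Section~\ref{sec:previous} reviews earlier results, and Section~\ref{sec:prelim} sets up the dual problem and the tools we use. Section~\ref{sec:approach} describes the scaling scheme and shows that it is correct. Section~\ref{sec:algorithm} implements it in linear time. Open questions appear in Section~\ref{sec:conclusion}. Weights are treated in Appendix~\ref{app:weighted}, and a bound on the root value in Appendix~\ref{app:root}.

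\section{Previous Work}\label{sec:previous}
The algorithm of Benabbas et al.~\cite{bloy} visits the vertices bottom-up, and searches the subtree of each one for paths along which values can be lowered. Linear programming duality is used there to certify the result.

A faster algorithm comes from reading $x_v$ as the flow entering $v$. Give the root a new parent $o$. Join the parent of each vertex $v$ to $v$ by two arcs, one of cost $-1$ and capacity $a_v$, the other of cost $1$ and unbounded capacity. Join every vertex, including $o$, to a sink by an unbounded arc of cost $0$, and feed $o$ through an arc of capacity $\sum_va_v$. This network is series-parallel, and Booth and Tarjan~\cite{bt} find a minimum-cost maximum flow in a series-parallel network with $m$ arcs in $O(m\log m)$ time. The reduction also accommodates weights. Their algorithm uses balanced search trees, as does the $O(n\log^2n)$ algorithm of Sato, Yamada and Kashima~\cite{syk} for the related problem of unbalanced transport on a tree.

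The same constraints, with an upper bound on the root value, describe mutation frequencies in a tumor. For that setting Schmidt and Raphael~\cite{sr} solve the $\ell_1$ problem on a tree of depth $d$ in $O(nd)$ time, by dynamic programming on the dual. The $\ell_2$ version is studied in~\cite{jrsb,cl}.

On a path, SBHSP is $\ell_1$ isotonic regression. This has $O(n\log n)$ algorithms~\cite{ao,rote}, and Kolmogorov, Pock and Rol\'inek~\cite{kpr} reach $O(n\log\log n)$ for total variation problems on a path with piecewise linear data terms. Rote's algorithm~\cite{rote} consists of priority queue operations. Berendsohn, Gorbachev and Kozma~\cite{bgk} recently showed that the final contents of a priority queue can be computed in linear time when the operations are known in advance; they also credit independent work of G\"orgens. The case of a single path follows quickly from their theorem (Lemma~\ref{lem:reference}). Our contribution is the treatment of branching, where keys coming from different subtrees must be added to each other according to their ranks.

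Several of our ingredients are standard. Scaling with a proximity bound is a familiar approach to convex optimization~\cite{hs}. The exchange argument in Observation~\ref{obs:exchange} comes from discrete convex analysis~\cite{murota}. We also use the long-path decomposition (see~\cite{bf04}) and the distinction between heavy and light children~\cite{st}.

\section{Preliminaries}\label{sec:prelim}
Let $T=(V,E)$ be a tree with root $r$ and $n$ vertices, and let $\mathbf a\in\mathbb R^V_{\ge0}$. We write $C(v)$ for the children of $v$, $p(v)$ for its parent, and $T_v$ for its subtree. An assignment $\mathbf x$ is \emph{feasible} if $x_v\ge\sum_{c\in C(v)}x_c$ for every $v$. At a leaf this says $x_v\ge0$, so feasible assignments are non-negative. We seek one that minimizes $\|\mathbf x-\mathbf a\|_1$.

Our model is a RAM with $\Theta(\log n)$-bit words for indices, in which real numbers can be added, subtracted and compared at unit cost. We use linear-time selection~\cite{bfprt} throughout, together with two further deterministic comparison-based algorithms.

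\begin{fact}[{\cite[Theorem 1.1]{bgk}}]\label{fact:heap}
Given a sequence of $m$ insert and delete-min operations on an initially empty heap, the unordered set of elements remaining at the end can be computed in $O(m)$ time.
\end{fact}

\begin{fact}\label{fact:range}
An array of length $m$ can be preprocessed in $O(m)$ time so that, for any subarray and any $k\ge1$, its $k$ smallest entries can be listed, in no particular order, in $O(k)$ time.
\end{fact}

Fact~\ref{fact:range} is a known combination of two results (compare~\cite{bfgl}). Splitting a subarray recursively at its minimum defines a binary heap. With constant-time range minimum queries~\cite{bf00}, the children of a heap node are found in $O(1)$ time. The $k$ smallest items of a binary heap can be selected in $O(k)$ time~\cite{fred}, \cite[Theorem 3.3]{kkzz}.

\paragraph{The dual problem.} Let $T^+$ be $T$ with a new vertex $o=p(r)$. A \emph{trunk} is a connected subgraph of $T^+$ containing $o$. A \emph{segment} is a downward path $(v_0,\dots,v_m)$ with $m\ge1$; it \emph{owns} the vertices $v_1,\dots,v_m$. A \emph{labeling} $\alpha$ of a trunk or a segment assigns non-negative integers to its vertices so that, at every vertex $v$ except the top one, the \emph{step}
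\[
d_v(\alpha)=\alpha_v-\alpha_{p(v)}
\]
lies in $\{-1,0,1\}$. For a trunk we also require $\alpha_o=0$. We put $\cost(\alpha)=\sum_va_vd_v(\alpha)$, again omitting the top vertex. A labeling of a trunk is \emph{optimal} if it has minimum cost. A labeling of a segment is \emph{tight} if it has minimum cost among the labelings with the same two end values. A tight labeling is tight on every subsegment.

\begin{lemma}\label{lem:recover}
From an optimal labeling $\alpha$ of $T^+$, an optimal assignment can be computed in $O(n)$ time. It is integral if $\mathbf a$ is.
\end{lemma}
\begin{proof}
With a multiplier $\alpha_v\ge0$ for the constraint at $v$, and $\alpha_o=0$, the Lagrangian is $\sum_v(|x_v-a_v|-d_v(\alpha)x_v)$. So the dual program maximizes $-\cost(\alpha)$ over real $\alpha\ge0$ with $|d_v(\alpha)|\le1$. These are difference constraints with integer bounds, and hence an optimal labeling is an optimal dual solution. For feasible $\mathbf x$ the duality gap is
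\[
\|\mathbf x-\mathbf a\|_1+\cost(\alpha)=\sum_v\Big(|x_v-a_v|-d_v(\alpha)(x_v-a_v)\Big)+\sum_v\alpha_v\Big(x_v-\sum_{c\in C(v)}x_c\Big),
\]
and all its terms are non-negative. Let $J_v$ be $(-\infty,a_v]$, $\{a_v\}$ or $[a_v,\infty)$ when $d_v(\alpha)$ is $-1$, $0$ or $1$, respectively. Let $Z_v=\{0\}$ if $\alpha_v>0$ and $Z_v=[0,\infty)$ otherwise. By strong duality, the optimal assignments are exactly the solutions of
\[
x_v\in J_v,\qquad x_v-\sum_{c\in C(v)}x_c\in Z_v\qquad(v\in V).
\]
The values of $x_v$ that extend to a solution on $T_v$ form the closed interval $I_v=J_v\cap(Z_v+\sum_{c\in C(v)}I_c)\subseteq[0,\infty)$. It is non-empty because an optimal assignment exists. Compute these intervals bottom-up, set $x_r=\min I_r$, and proceed top-down. To split $x_v$ among $Z_v$ and the intervals $I_c$, start each summand at its left endpoint and increase the summands one after another, within their intervals, until the total is $x_v$. This takes $O(1+|C(v)|)$ time and preserves integrality.
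\end{proof}

\paragraph{Ties.} While computing the labeling we replace $a_v$ by $a_v+\varepsilon|T_v|$ for an infinitesimal $\varepsilon>0$, storing numbers as lexicographically ordered pairs. A labeling that is optimal for the new targets is optimal for the original ones, to which we then apply Lemma~\ref{lem:recover}. Comparing coefficients of $\varepsilon$ shows that the new targets satisfy
\begin{equation}\label{eq:generic}
a_v\ne\sum_{w\in Y}a_w
\end{equation}
for every (possibly empty) set $Y$ of proper descendants of $v$ whose subtrees are disjoint. In particular, the targets along a segment are distinct.

\section{The Algorithmic Approach for $\ell_1$}\label{sec:approach}
A natural first attempt is to compute, bottom-up, the optimal cost of each subtree as a function of the label above it. These functions are convex and can be stored as lists of slopes. At a branching vertex, however, two functions are added by pairing their slopes in sorted order, and maintaining that order costs a logarithmic factor. We avoid this by never computing the functions in full.

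Let each non-leaf vertex of $T$ choose a child whose subtree has the greatest height. The chosen edges partition $V$ into \emph{long paths}, each ending at a leaf. For a long path $P$, let $|P|$ be its number of vertices. Its \emph{anchor} is the parent of its first vertex, and $\bar P$ is the segment consisting of the anchor followed by $P$. Every descendant of the first vertex of $P$ is within distance $|P|$ of the anchor. Unless the anchor is $o$, it lies on a long path strictly longer than $P$.

We will see that each trunk $S$ has a unique optimal labeling, which we denote by $\alpha^S$. Algorithm~\ref{alg:main} grows a trunk $S$ and maintains a labeling $\ell\le\alpha^S$; inequalities between labelings are pointwise. The iteration of the outer loop with parameter $s$ is called \emph{phase $s$}. In this section all we need to know about the procedure \Raise{} is the following guarantee:
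\begin{equation}\label{eq:spec}
\text{if }\ \ell\le\alpha^S\le\ell+8s,\ \text{ it returns a labeling $\ell'$ of $S$ with }\ \ell\le\ell'\le\alpha^S<\ell'+s.
\end{equation}
Its implementation, and the way $\ell$ is stored, are left to Section~\ref{sec:algorithm}.

\begin{algorithm}[ht]
\KwIn{A rooted tree $T$ with targets $\mathbf a$}
\KwOut{An optimal labeling of $T^+$}
$S\leftarrow\{o\}$, $\ell_o\leftarrow0$\;
\For{$s=2^{\lfloor\log_2n\rfloor},\dots,4,2,1$}{
  \ForEach{long path $P$ with $s\le|P|<2s$, longest first}{
    $u\leftarrow$ the anchor of $P$\;
    \If{$u\in S$ and $\ell_u<|P|$}{
      add $P$ to $S$\;
      extend $\ell$ by the tight labeling of $\bar P$ with end values $\ell_u$ and $0$\;
    }
  }
  $\ell\leftarrow\Raise(S,\ell,s)$\;
}
\ForEach{$v\notin S$, top-down}{$\ell_v\leftarrow\ell_{p(v)}-1$\;}
\Return{$\ell$}
\caption{Grow-and-Raise}\label{alg:main}
\end{algorithm}

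\begin{thm}\label{thm:correct}
Suppose that \Raise{} satisfies \eqref{eq:spec}. Then $\ell\le\alpha^S\le\ell+8s$ holds at every call to it, and Algorithm~\ref{alg:main} returns an optimal labeling of $T^+$.
\end{thm}

We first establish uniqueness. We then bound how far labels move when the end values of a segment change, and when a trunk grows. The theorem will follow by induction on the phases. All three lemmas use the following exchange.

\begin{obs}\label{obs:exchange}
Let $\beta,\gamma$ be labelings of the same trunk or segment, and let $\delta\ge0$ be an integer. Then $\beta^+=\max(\beta,\gamma-\delta)$ and $\gamma^-=\min(\gamma,\beta+\delta)$ are labelings, and $\cost(\beta^+)+\cost(\gamma^-)=\cost(\beta)+\cost(\gamma)$.
\end{obs}
Indeed, both functions are non-negative, and the bound on steps is preserved by shifts, maxima and minima. Moreover $\beta^++\gamma^-=\beta+\gamma$, and the cost is linear.

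\begin{lemma}\label{lem:unique}
A trunk has exactly one optimal labeling. A segment has at most one tight labeling with given end values.
\end{lemma}
\begin{proof}
Suppose that there are two. By Observation~\ref{obs:exchange} with $\delta=0$, their minimum $\beta$ and their maximum $\gamma$ also have minimum cost. Let $X$ be a connected component of the set on which $\gamma-\beta$ attains its maximum, which is positive. Then $X$ contains no vertex with a prescribed label. The functions $\beta+\mathbf 1_X$ and $\gamma-\mathbf 1_X$ are labelings: they are non-negative, and on each edge their steps lie between those of $\beta$ and $\gamma$. Their costs are $\cost(\beta)+\kappa$ and $\cost(\gamma)-\kappa$ with $\kappa=a_v-\sum_{w\in Y}a_w$, where $v$ is the top of $X$, and $Y$ consists of the vertices of the trunk or segment that are outside $X$ and have their parent in $X$. By \eqref{eq:generic} we have $\kappa\ne0$, so one of the two is cheaper than the minimum.
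\end{proof}

\begin{lemma}\label{lem:max}
Let $\beta,\gamma$ be tight labelings of a segment and let $\delta\ge0$ be an integer. If $\gamma\le\beta+\delta$ at both ends, then $\gamma\le\beta+\delta$ everywhere.
\end{lemma}
\begin{proof}
The labelings $\beta^+$ and $\gamma^-$ have the same end values as $\beta$ and $\gamma$, respectively. Thus $\cost(\beta^+)\ge\cost(\beta)$, which gives $\cost(\gamma^-)\le\cost(\gamma)$. By uniqueness, $\gamma^-=\gamma$.
\end{proof}

\begin{lemma}\label{lem:grow}
Let $S\subseteq S'$ be trunks such that every vertex of $S'$ is within distance $h$ of $S$. Then $\alpha^S\le\alpha^{S'}\le\alpha^S+h$ on $S$.
\end{lemma}
\begin{proof}
For $u\in S$, let $f_u(k)$ be the minimum cost of labeling the parts of $S'\setminus S$ that hang from $u$, given that $u$ has label $k$. Adding $1$ to all labels preserves the steps, so $f_u$ is non-increasing. For $k\ge h$ no choice of steps produces a negative label, so $f_u$ is constant there. Let $\beta=\alpha^S$ and let $\gamma$ be the restriction of $\alpha^{S'}$ to $S$. Then $\gamma$ is the unique labeling of $S$ that minimizes $\cost(\gamma)+\sum_uf_u(\gamma_u)$.

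Since $\cost(\min(\beta,\gamma))\ge\cost(\beta)$, Observation~\ref{obs:exchange} gives $\cost(\max(\beta,\gamma))\le\cost(\gamma)$. Passing from $\gamma$ to $\max(\beta,\gamma)$ increases no term $f_u$ either. Hence $\gamma=\max(\beta,\gamma)\ge\beta$.

Now use the observation with $\delta=h$. As $\cost(\beta^+)\ge\cost(\beta)$, we have $\cost(\gamma^-)\le\cost(\gamma)$. Where $\gamma^-$ and $\gamma$ differ, both are at least $h$, so the terms $f_u$ are unchanged. Hence $\gamma=\gamma^-\le\beta+h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
We show by induction that the trunk $S_0$ at the start of phase $s$ satisfies $\ell\le\alpha^{S_0}<\ell+2s$. This is trivial in the first phase. By \eqref{eq:spec}, it suffices to deduce that $\ell\le\alpha^S\le\ell+8s$ when \Raise{} is called.

For the lower bound, consider the moment just after a path $P$ is added to $S$. The extension of $\ell$ exists because $\ell_u<|P|$. On the earlier vertices, $\ell\le\alpha^S$ still holds by Lemma~\ref{lem:grow}. Nothing is attached to $P$ yet, so $\alpha^S$ is tight on $\bar P$. Its end values there are at least $\ell_u$ and $0$, and Lemma~\ref{lem:max} gives $\ell\le\alpha^S$ on $P$.

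For the upper bound, let $v$ be a vertex added in this phase and let $u$ be its lowest ancestor in $S_0$. Then $u$ is the anchor of a path $P$ added in this phase. So $\ell_u<|P|<2s$, and the distance from $u$ to $v$ is less than $2s$. Lemma~\ref{lem:grow} now gives $\alpha^S\le\alpha^{S_0}+2s<\ell+4s$ on $S_0$. At $v$ we get $\alpha^S_v<\alpha^S_u+2s<\ell_u+6s<8s\le\ell_v+8s$. This completes the induction.

After phase $1$ we have $\ell=\alpha^S$, since labels are integers. Each component of $T^+\setminus S$ is the subtree of the first vertex of a long path $P$ whose anchor $u$ is in $S$. Longer paths are examined first, so $u$ was already in $S$ when $P$ was examined. Therefore $\ell_u\ge|P|$ at that time, and also at the end, because $\ell$ never decreases. The last loop thus produces non-negative labels. The result minimizes the cost on $S$. It also minimizes each term $a_vd_v$ with $v\notin S$, since there $d_v=-1$ and $a_v\ge0$. Hence it is optimal.
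\end{proof}

\section{The Algorithm}\label{sec:algorithm}
We now implement Algorithm~\ref{alg:main} and obtain our main result.

\begin{thm}\label{thm:main}
SBHSP under the $\ell_1$-norm on a rooted tree with $n$ vertices can be solved exactly by a deterministic algorithm in $O(n)$ time and space. If the targets are integers, so are the assigned values.
\end{thm}

The proof has three parts. We first show that, in phase $s$, an unbranched segment of any length can be summarized by $O(s)$ of its targets. We then implement \Raise{} in $O(s)$ time per segment, given these summaries. Finally we show how to obtain the summaries without scanning the segments.

\paragraph{Raising a segment.} Let $\beta$ be a labeling of a segment $(v_0,\dots,v_m)$. The multiset $D(\beta)$ contains $1+d_v(\beta)$ copies of each owned vertex $v$, one for each unit by which its step can go down. The multiset $U(\beta)$ contains $1-d_v(\beta)$ copies, one for each unit by which its step can go up. We think of $D(\beta)$ as ordered by decreasing target and of $U(\beta)$ as ordered by increasing target, so that the cheapest changes come first.

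Let $i,k,j$ be integers with $0\le k\le\min(i,j)$, $i-k\le|D(\beta)|$ and $j-k\le|U(\beta)|$. Define $\beta[i,k,j]$ as follows. Its value at $v_0$ is $\beta_{v_0}+i$. Its steps are obtained from those of $\beta$ by subtracting $1$ for each of the first $i-k$ elements of $D(\beta)$, and adding $1$ for each of the first $j-k$ elements of $U(\beta)$. The new steps lie in $\{-1,0,1\}$ and $\beta[i,k,j]\ge\beta+k$, so this is a labeling. Its value at $v_m$ is $\beta_{v_m}+j$.

\begin{lemma}\label{lem:segment}
Let $\beta,\gamma$ be tight labelings of a segment, with $i=\gamma_{v_0}-\beta_{v_0}\ge0$ and $j=\gamma_{v_m}-\beta_{v_m}\ge0$. Then $\gamma-\beta$ is non-negative, and along the segment it is first non-increasing and then non-decreasing. If $k$ is its minimum, then $\gamma=\beta[i,k,j]$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:max} gives $\gamma\ge\beta$. Applied to a subsegment, it shows that $\gamma-\beta$ never exceeds the larger of its values at the ends of that subsegment. So $\gamma-\beta$ is non-increasing up to a point where it equals $k$, and non-decreasing afterwards. In passing from $\beta$ to $\gamma$, the steps therefore go down by $i-k$ units and up by $j-k$ units in total. These units form submultisets of $D(\beta)$ and $U(\beta)$. Hence $\beta[i,k,j]$ is defined, has the end values of $\gamma$, and costs no more. By Lemma~\ref{lem:unique} it equals $\gamma$.
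\end{proof}

The \emph{$t$-sketch} of $\beta$ consists of the first $t$ elements of $D(\beta)$ and the first $t$ elements of $U(\beta)$, or all of them if there are fewer. It is stored as two unordered lists.

\begin{obs}\label{obs:sketch}
Let $\gamma=\beta[i,k,j]$ with $i,j\le q$. Given the $(t+q)$-sketch of $\beta$ and constant-time access to the steps of $\gamma$, the $t$-sketch of $\gamma$ can be computed in $O(t+q)$ time.
\end{obs}
\begin{proof}
Let $v$ be an owned vertex that does not occur in the given sketch. Its step is unchanged. If $v\in D(\beta)$, then at least $t+q$ elements precede it, and at least $t$ of them remain in $D(\gamma)$. The same holds for $U$. So $v$ does not occur in the $t$-sketch of $\gamma$. It suffices to take the vertices of the given sketch with their new multiplicities and apply selection.
\end{proof}

\paragraph{Solving the compressed problem.} By Lemma~\ref{lem:segment}, a segment behaves like a path of two edges whose vertices carry the numbers $i$, $k$ and $j$. The next lemma solves the resulting problem to the accuracy we need. It avoids sorting by rounding all but one of the functions that meet at a node.

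Put $W=8s$. Let $K$ be a tree with $N$ nodes and root $o$; in the next lemma, parents and children refer to $K$. For each node $v\ne o$, let $\phi_v:\mathbb Z\to\mathbb R\cup\{\infty\}$ be convex and finite exactly on $[-f_v,g_v]$, where $0\le f_v,g_v\le W$. It is given by $f_v$, $g_v$ and the unordered multiset of its slopes $\phi'_v(k)=\phi_v(k)-\phi_v(k-1)$ for $-f_v<k\le g_v$. Consider the problem
\[
\text{minimize }\ \Phi(z)=\sum_{v\ne o}\phi_v(z_v-z_{p(v)})\quad\text{over }z\in\{0,\dots,W\}^K\text{ with }z_o=0.
\]

\begin{lemma}\label{lem:compressed}
In $O(sN)$ time one can find such a vector $z$, with $\Phi(z)<\infty$, that has the following properties.
\begin{enumerate}
\item There is a minimizer $z^*$ with $z\le z^*\le z+s-1$.
\item If $v\ne o$ has exactly one child, then $\Phi(z)$ cannot be decreased by changing $z_v$ alone within $\{0,\dots,W\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
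We store a convex function $F:\{0,\dots,W\}\to\mathbb R$, up to an additive constant, as the unordered multiset of its slopes $F'(k)=F(k)-F(k-1)$, $1\le k\le W$. We set $\phi'_v(k)=-\infty$ for $k\le-f_v$ and $\phi'_v(k)=+\infty$ for $k>g_v$.

\emph{The exact recursion.} For convex $G$ define
\[
(M_vG)(i)=\min_{0\le k\le W}\big(\phi_v(k-i)+G(k)\big),\qquad0\le i\le W.
\]
This is finite, as $k=i$ is allowed. It is a restriction of the min-plus convolution of $G$ with $y\mapsto\phi_v(-y)$, whose domain is $[-g_v,W+f_v]$. Convolving two convex functions merges their slopes. Thus the slopes of $M_vG$ are obtained by taking the slopes of $G$ together with the negated finite slopes of $\phi_v$, and removing the $g_v$ smallest and the $f_v$ largest. By convexity, the least $k$ attaining the minimum is
\[
\mu_v(G,i)=\big|\{k\in\{1,\dots,W\}:\phi'_v(k-i)+G'(k)<0\}\big|.
\]
Define $G_v=\sum_{c\in C(v)}F_c$ and $F_v=M_vG_v$ bottom-up. Then $z^*_o=0$ and $z^*_v=\mu_v(G_v,z^*_{p(v)})$ define a minimizer $z^*$.

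\emph{The rounded recursion.} At each non-leaf node, call one child with the largest subtree \emph{heavy} and the others \emph{light}. The \emph{rank} of a light node $c$ is $\tau(c)=\lfloor\log_2|K_c|\rfloor$, where $K_c$ is its subtree. The subtree of its parent is more than twice as large, so the light nodes on a downward path have distinct ranks. In particular, the light nodes of rank $\tau$ have disjoint subtrees, and there are at most $N/2^\tau$ of them. Put
\[
b_\tau=\left\lceil\frac{s}{(\tau+1)(\tau+2)}\right\rceil,\qquad (R_\tau F)'(k)=F'\big(\min\{W,\ b_\tau\lceil k/b_\tau\rceil\}\big).
\]
That is, $R_\tau$ divides the slopes into consecutive blocks of size $b_\tau$ and replaces each slope by the largest in its block. The algorithm sets $\tilde G_v=0$ at leaves, and computes
\[
\tilde G_v=\tilde F_{h}+\sum_{c\in C(v)\setminus\{h\}}R_{\tau(c)}\tilde F_c,\qquad\tilde F_v=M_v\tilde G_v,
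\]
where $h$ is the heavy child of $v$. It outputs $z_o=0$ and $z_v=\mu_v(\tilde G_v,z_{p(v)})$. Each $z_v$ attains a finite minimum, so $\Phi(z)<\infty$.

\emph{The error.} For an integer $\delta\ge0$, say that $\tilde F$ is a \emph{$\delta$-shift} of $F$ if
\[
F'(k)\le\tilde F'(k)\ \text{ for all }k,\qquad\tilde F'(k)\le F'(k+\delta)\ \text{ whenever }k+\delta\le W.
\]
Equivalently, $0\le\nu_F(\theta)-\nu_{\tilde F}(\theta)\le\delta$ for all $\theta$, where $\nu_F(\theta)$ counts the slopes of $F$ that are at most $\theta$. A $\delta$-shift is also a $\delta'$-shift for every $\delta'\ge\delta$. We use three rules.
\begin{itemize}
\item A sum of $\delta$-shifts is a $\delta$-shift of the sum. This follows by adding the inequalities.
\item If $\tilde F$ is a $\delta$-shift of $F$, then $R_\tau\tilde F$ is a $(\delta+b_\tau-1)$-shift of $F$. Indeed, $R_\tau$ increases each index by at most $b_\tau-1$.
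\item If $\tilde G$ is a $\delta$-shift of $G$, then $M_v\tilde G$ is a $\delta$-shift of $M_vG$. Indeed, the description of the slopes of $M_vG$ gives $\nu_{M_vG}(\theta)=\min\{W,\max\{0,\nu_G(\theta)+\sigma_v(\theta)\}\}$, where $\sigma_v(\theta)$ does not depend on $G$.
\end{itemize}
By induction, $\tilde G_v$ is a shift of $G_v$ by at most the largest sum of $b_{\tau(c)}-1$ over the light nodes $c$ of a downward path from $v$. Their ranks are distinct, so this sum is less than $\sum_{\tau\ge0}s/((\tau+1)(\tau+2))=s$. Hence every $\tilde G_v$ is a $\delta$-shift of $G_v$ with $\delta=s-1$.

We prove $z_v\le z^*_v\le z_v+\delta$ top-down. Suppose that it holds at $u=p(v)$. The non-decreasing sequences
\[
H(k)=\phi'_v(k-z^*_u)+G'_v(k),\qquad\tilde H(k)=\phi'_v(k-z_u)+\tilde G'_v(k)\qquad(1\le k\le W)
\]
have $z^*_v$ and $z_v$ negative terms, respectively. Since $k-z^*_u\le k-z_u\le k+\delta-z^*_u$, we have $H(k)\le\tilde H(k)$ for all $k$, and $\tilde H(k)\le H(k+\delta)$ whenever $k+\delta\le W$. The first inequality gives $z_v\le z^*_v$ and the second gives $z_v\ge z^*_v-\delta$. This proves property~1.

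If $c$ is the only child of $v$, then $c$ is heavy and $\tilde G_v=M_c\tilde G_c$. So, with $u=p(v)$ and any $k\in\{0,\dots,W\}$,
\[
\phi_v(k-z_u)+\phi_c(z_c-k)+\tilde G_c(z_c)\ \ge\ \phi_v(k-z_u)+\tilde G_v(k)\ \ge\ \tilde F_v(z_u).
\]
Both inequalities are equalities for $k=z_v$. This proves property~2.

\emph{The time.} Applying $M_v$ takes two selections, and so $O(W)$ time. To evaluate $\mu_v(\tilde G_v,i)$, first extract the multiset $\{\phi'_v(k-i):1\le k\le W\}$ by selection and padding with infinite values. Then binary search for the last $k$ at which the $k$th smallest elements of this multiset and of the slopes of $\tilde G_v$ have a negative sum. Each round selects the two medians and discards half of both multisets, for $O(W)$ time in all.

For a light child $c$ of rank $\tau$ there are at most $8(\tau+1)(\tau+2)$ blocks. With $O(1)$ selections per block, we split both the slopes of $\tilde F_c$ and those of the sum accumulated so far into these blocks. We then add the maximum of each block of $\tilde F_c$ to all elements of the corresponding block of the sum. This adds $R_\tau\tilde F_c$ in $O(W(\tau+1)^2)$ time. The total is $O\big(WN+WN\sum_{\tau\ge0}(\tau+1)^22^{-\tau}\big)=O(sN)$.
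\end{proof}

Suppose now that the edges of $S$ are partitioned into segments, called \emph{pieces}, such that every interior vertex of a piece has exactly one child in $S$. We store $\ell$ by keeping all its steps in an array, and its values only at the ends of pieces.

\begin{lemma}\label{lem:raise}
Suppose that there are $N\ge1$ pieces, that $\ell$ is tight on each of them, and that its $8s$-sketch on each of them is given. Then \Raise{} can be carried out in $O(sN)$ time so that \eqref{eq:spec} holds. On every piece, the result is tight and has the form $\ell[i,k,j]$ with $i,j\le8s$.
\end{lemma}
\begin{proof}
Form $K$ by replacing each piece $\pi$, running from $u$ to $v$, by a path $u,\pi,v$ of two edges. Let $A_1\ge\dots\ge A_f$ and $B_1\le\dots\le B_g$ be the targets in the $D$-part and the $U$-part of its sketch. Define
\[
\phi_\pi(-k)=-(A_1+\dots+A_k)\quad(0\le k\le f),\qquad\phi_v(k)=B_1+\dots+B_k\quad(0\le k\le g),
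\]
with value $\infty$ elsewhere. These functions are convex, and the sketch provides their slopes as unordered multisets. A vector $z$ with $\Phi(z)<\infty$ defines a labeling $\ell^z\ge\ell$ of $S$, equal to $\ell[z_u,z_\pi,z_v]$ on each piece $\pi$. Its cost is $\cost(\ell)+\Phi(z)$.

The labeling $\alpha^S$ is tight on every piece, because the interior vertices meet no other edges of $S$. As $\ell\le\alpha^S\le\ell+8s$, Lemma~\ref{lem:segment} shows that $\alpha^S$ is one of the labelings $\ell^z$. By uniqueness, $\ell^{z^*}=\alpha^S$ for every minimizer $z^*$ of $\Phi$.

Take $z$ from Lemma~\ref{lem:compressed} and let $\ell'=\ell^z$. The tight labeling of a piece with the end values of $\ell'$ is $\ell[z_u,k,z_v]$ for some $k$, by Lemma~\ref{lem:segment}. Property~2 at the node $\pi$ therefore shows that $\ell'$ is tight on $\pi$. Property~1 gives $\ell'\le\alpha^S\le\ell'+s-1$ at the ends of all pieces, and Lemma~\ref{lem:max} extends both inequalities to their interiors. Finally, the steps that change on a piece are found by selection in its sketch and updated in $O(s)$ time.
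\end{proof}

\paragraph{Maintaining the sketches.} Inserting a path may cut an existing piece in two, and we cannot afford to scan the parts to find their sketches. Instead we compare $\ell$ with a labeling that never changes. For a long path $P$, let $\rho^P$ be the tight labeling of $\bar P$ with both end values $0$.

\begin{lemma}\label{lem:reference}
All labelings $\rho^P$ can be computed in $O(n)$ time. After $O(n)$ further preprocessing, the $t$-sketch of $\rho^P$ on any subsegment of $\bar P$ can be found in $O(t)$ time.
\end{lemma}
\begin{proof}
Let $P=(v_1,\dots,v_m)$, and give each $v_i$ two tokens with key $a_{v_i}$. Represent a step $d_{v_i}$ by choosing $1+d_{v_i}$ of its tokens. A labeling with end values $0$ then corresponds to a choice of $m$ tokens, at least $k$ of which belong to $v_1,\dots,v_k$ for each $k$. Equivalently, the chosen tokens can be listed as $y_1,\dots,y_m$ with $y_k$ belonging to one of $v_1,\dots,v_k$. The cost is the sum of their keys minus a constant.

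For $k=1,\dots,m$, insert the tokens of $v_k$ into a heap and delete the minimum, $y^*_k$. Ties are broken by insertion time. We claim that this list is optimal. Suppose that an optimal list first differs from it at position $k$. Then $y_k$ is in the heap at the $k$th deletion, so its key is at least that of $y^*_k$. If $y^*_k$ occurs later in the optimal list, swap the two; otherwise replace $y_k$ by $y^*_k$. The list stays valid and its cost does not increase, which proves the claim by induction. We need only the set of deleted tokens, and Fact~\ref{fact:heap} yields it in $O(m)$ time.

Number the vertices so that each long path occupies consecutive numbers from top to bottom. In this order, write $1+d_v(\rho^P)$ copies of $-a_v$ into one array and $1-d_v(\rho^P)$ copies of $a_v$ into another, recording the position at which each vertex starts. A sketch is then one query of Fact~\ref{fact:range} to each array.
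\end{proof}

Each piece will be a subsegment of some $\bar P$. The \emph{excess} on $\bar P$ is $e=\ell-\rho^P$. It is non-negative when $P$ is added, by Lemma~\ref{lem:segment}, and remains so because $\ell$ never decreases. Call $v\in P$ a \emph{deviation} if $d_v(\ell)\ne d_v(\rho^P)$. The excess changes only at deviations, and by at most $2$ at each.

\begin{cor}\label{cor:query}
If $\ell$ is tight on a subsegment of $\bar P$ and $e\le q$ at its ends, then its deviations and the $t$-sketch of $\ell$ on it can be found in $O(t+q)$ time.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:segment}, on this subsegment $\ell=\rho^P[i,k,j]$ with $i,j\le q$. So all deviations occur in the $(t+q)$-sketch of $\rho^P$. Apply Lemma~\ref{lem:reference} and Observation~\ref{obs:sketch}.
\end{proof}

This handles pieces of small excess. Where the excess is large, $\ell$ is large too, so Algorithm~\ref{alg:main} will attach no further paths there. Such a part is never cut again, and a stored sketch serves for all remaining phases. Accordingly, we mark each piece as \emph{open} or \emph{closed}, and maintain the following invariants at the start of phase $s$.
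\begin{enumerate}
\item[(I1)] The labeling $\ell$ is tight on every piece.
\item[(I2)] On an open piece, $e\le2s+1$ at all vertices.
\item[(I3)] On a closed piece, $\ell\ge2s$ at all owned vertices, and the $16s$-sketch of $\ell$ is stored.
\end{enumerate}
Initially there are no pieces. Let $\lambda_s$ be the number of long paths with at least $s$ vertices, and let $N_s$ be the number of pieces when \Raise{} is called in phase $s$.

\begin{lemma}\label{lem:phase}
Phase $s$ can be carried out in $O(sN_s+s\lambda_s+\sqrt n)$ time. If $s>1$, the invariants then hold for phase $s/2$.
\end{lemma}
\begin{proof}
We will sort a constant number of lists by vertex number. Radix sort with two digits does this in time linear in the length of the list plus $O(\sqrt n)$.

\emph{Growing.} List the deviations of all open pieces. By (I2) and Corollary~\ref{cor:query}, this takes $O(s)$ time per piece. Sort them together with the first and last owned vertices of the open pieces and the anchors of the paths of this phase. Scan the list, keeping track of the excess from the top of each piece. This identifies the anchors $u$ owned by open pieces and gives their values $\ell_u$. Any other anchor already in $S$ is either $o$, with $\ell_o=0$, or is owned by a closed piece. In the latter case $\ell_u\ge2s>|P|$ by (I3), so its path $P$ is not added.

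When a path $P$ is added, its labeling is $\rho^P[\ell_u,0,0]$ by Lemma~\ref{lem:segment}. We compute all its steps and values in $O(|P|)=O(s)$ time, which also provides $\ell$ at the anchors lying on $P$. The segment $\bar P$ becomes an open piece, with $e\le\ell_u<2s$. Once all paths have been examined, one more sort and scan cuts the open pieces at the anchors of the added paths. The parts remain open. Interior vertices of pieces now again have one child in $S$, and (I1)--(I3) still hold.

\emph{Raising.} Obtain the $8s$-sketch of each open piece from Corollary~\ref{cor:query}, and that of each closed piece by selection from its stored sketch. Apply Lemma~\ref{lem:raise}; if there are no pieces, there is nothing to do. This preserves (I1). On each closed piece, Observation~\ref{obs:sketch} turns the old $16s$-sketch into the $8s$-sketch of the new labeling. So these pieces satisfy (I3) for phase $s/2$.

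\emph{Closing.} Let $(v_0,\dots,v_m)$ be an open piece. Its excess is now at most $10s+1$ at both ends. By Lemma~\ref{lem:segment}, the excess is first non-increasing and then non-decreasing. Hence it is at most $10s+1$ throughout, and the owned vertices with $e<s$ form a contiguous run $v_i,\dots,v_j$. We find these runs, and the values of $\ell$ at $v_{i-1}$ and $v_j$, by listing, sorting and scanning the deviations as before.

If the run is empty, close the whole piece. Otherwise cut it at $v_{i-1}$ and $v_j$, keep the middle part open, and close the at most two other parts. On the middle part $e\le s+1$, since $e_{v_{i-1}}\le e_{v_i}+2$. On each newly closed part, $\ell\ge e\ge s$ at all owned vertices, and we store its $8s$-sketch, found in $O(s)$ time by Corollary~\ref{cor:query}. These are (I2) and (I3) for phase $s/2$.
\end{proof}

\paragraph{Running Time} It remains to count the pieces.

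\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a path creates one open piece and cuts at most one other in two. Closing does not increase the number of open pieces. So there are at most $2\lambda_s$ open pieces during phase $s$, and that phase creates at most $4\lambda_s$ closed ones. Closed pieces are never cut. With all sums ranging over powers of two, we have
\[
N_s\le2\lambda_s+4\sum_{s'>s}\lambda_{s'}\qquad\text{and}\qquad\sum_ss\lambda_s=\sum_P\ \sum_{s\le|P|}s\le2n.
\]
Since $\sum_{s<s'}s<s'$, it follows that
\[
\sum_ssN_s\le2\sum_ss\lambda_s+4\sum_{s'}s'\lambda_{s'}\le12n.
\]
By Lemma~\ref{lem:phase}, all phases together take $O(n+\sqrt n\log n)=O(n)$ time. Finding the long paths, bucket sorting them by length, and the preprocessing of Lemma~\ref{lem:reference} also take $O(n)$ time. At the end, one traversal turns the stored steps into labels and performs the last loop of Algorithm~\ref{alg:main}. The labeling is optimal by Theorem~\ref{thm:correct}, and Lemma~\ref{lem:recover} converts it into the required assignment. All arrays and lists used have total size $O(n)$.
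\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
Sum-based smoothing of a tree under the $\ell_1$-norm takes no more time, up to a constant factor, than reading the input. Our algorithm calls several selection routines, and we have not tried to make that constant small. A simpler linear-time algorithm would be of practical interest.

The main question left open is whether linear time is possible for arbitrary real weights. Our charging argument uses the fact that a subtree can move the labels above it by no more than its height, which fails when the weights are large. One may also ask for a linear-time algorithm under the $\ell_2$-norm, where the dual solution is no longer integral.

\appendix

\section{The Weighted $\ell_1$-Norm Case}\label{app:weighted}
Benabbas et al.~\cite{bloy} analyze integer weights by expanding each vertex into a chain. Running our algorithm on their expanded tree gives the following bound, which is linear when the average weight is bounded.

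\begin{thm}
For positive integer weights $w_v$, a feasible assignment minimizing $\sum_vw_v|x_v-a_v|$ can be found in $O(\sum_vw_v)$ time.
\end{thm}
\begin{proof}
Replace each $v$ by a path of $w_v$ copies with target $a_v$, and attach the top copy of each child of $v$ to the bottom copy of $v$. Copying values turns a feasible assignment of $T$ into one of the new tree with the same objective value. Conversely, given a feasible assignment of the new tree, let $x_v$ be the value closest to $a_v$ among the copies of $v$. This does not increase the objective. Also, $x_v$ is at least the value of its bottom copy, which is at least the sum over the top copies of its children, which is at least $\sum_{c\in C(v)}x_c$. So $\mathbf x$ is feasible, and it suffices to apply Theorem~\ref{thm:main} to the new tree.
\end{proof}

\section{Bounding the Value of the Root}\label{app:root}
When the values are frequencies, as in~\cite{sr}, the root value may not exceed $1$. This constraint does not affect the running time.

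\begin{thm}
For any $B\ge0$, SBHSP on a tree under the $\ell_1$-norm with the additional constraint $x_r\le B$ can be solved in $O(n)$ time.
\end{thm}
\begin{proof}
Place a path of $n+1$ new vertices with target $B$ above $r$, and solve the resulting instance by Theorem~\ref{thm:main}. Suppose that the solution has $x_r>B$. The new vertices then contribute at least $(n+1)(x_r-B)$. Set their values to $B$ and multiply all original values by $B/x_r$. The result is feasible. Since $x_v\le x_r$, each of the $n$ original values moves by at most $x_r-B$, so the objective strictly decreases, a contradiction. Hence $x_r\le B$. Every feasible assignment of $T$ with $x_r\le B$ extends to the new vertices at no cost, so the restriction of the solution to $T$ is optimal.
\end{proof}

\end{document}
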